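# A Short Proof of the Bounds Between Discrimination and Decision Net Benefit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk models are judged both by how well they rank individuals and by the value of the decisions they support. Chi and Birbil (2026) linked the two criteria by bounding the area under the net benefit curve in terms of the area under the ROC curve on a common threshold grid. Their proof selects a threshold by contradiction, builds an auxiliary configuration around it, and optimizes that configuration. We prove the same bounds by adding up one elementary inequality per threshold. The equality case of the sum also determines exactly where the upper bound is tight. This is always so when discrimination is high enough, but it can fail when discrimination is low.

## 1 Introduction

A risk model that ranks individuals well may still lead to poor decisions. Ranking is usually measured by the area under the receiver operating characteristic curve (AUROC), and decision quality can be measured by the area under the net benefit curve (AUNBC). Anyone who trains a model for the second criterion needs to know what happens to the first.

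Theorem 1 of Chi and Birbil (2026) answers this question on a fixed threshold grid. It bounds AUNBC from above by an explicit increasing function of AUROC, so that high utility forces high discrimination. Our aim is a simpler proof of that theorem. Two lines of earlier work provide the background.

**Decision Curve Analysis.** Vickers and Elkin (2006) introduced decision curves, and Talluri and Shete (2016) summarized such a curve by a weighted area. Rousson and Zumbrunn (2011) related net benefit to operating points on the ROC curve. More recently, Hoessly (2026) bounded the positive predictive value at a threshold in terms of the net benefit at that threshold.

**Ranking and Pointwise Losses.** Kotłowski et al. (2011) and Agarwal (2013) controlled ranking regret by the regret of losses evaluated on single samples. Hernández-Orallo et al. (2012) and Baranovski (2026) expressed AUROC and the Brier score through averages over thresholds. These results concern other quantities, and our proof uses none of them.

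The closest work is the proof of Chi and Birbil, which is the only earlier proof we know. Our basic ingredients all occur there in some form: summation by parts, a Markov-type estimate for false positives, and the AM–GM inequality. The models that attain the bound are also theirs. What is new is the way the ingredients are combined. We apply them at every threshold, to the model's own error rates, and add the results with weights that make the ranking error cancel. This removes the reduction to an extremal configuration, which takes up most of the original proof (Table 1).

**Table 1:** The two proofs of the upper bound.

| Step | Chi and Birbil (2026) | This paper |
|---|---|---|
| Select a threshold | Define an index set and prove by contradiction that it is nonempty | Not needed |
| Replace the model | Construct two auxiliary vectors | Not needed |
| Justify the replacement | Check that AUROC is preserved and AUNBC does not fall | Not needed |
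| Conclude | Maximize over a constrained parameter | Add one quadratic inequality per threshold |

We make two contributions. First, we give a short, self-contained proof of the bounds and of their inverse form, with the original constants (Theorem 1 and Corollary 1). Second, we use its equality case to give a necessary and sufficient condition for tightness at a prescribed AUROC (Proposition 1).

## 2 Method

Consider samples $(\mathbf x_j,y_j)\in\mathcal X\times\{0,1\}$, $j=1,\dots,N$, of which $N^+\ge1$ are positive and $N^-\ge1$ are negative. Write $a_0=N^+/N$ for the prevalence. Fix $M\ge1$ and a grid $\mathbf p$ with
$$0=p_0\le p_1\le\dots\le p_M<p_{M+1}=1 .$$
The condition $p_M<1$ is needed for net benefit to be defined. For a risk model $c:\mathcal X\to[0,1]$ and $0\le i\le M$, let $\mathrm{TP}_i$ and $\mathrm{FP}_i$ count the positive and the negative samples with $c(\mathbf x_j)\ge p_i$. Thus $\mathrm{TP}_0=N^+$ and $\mathrm{FP}_0=N^-$. Put $\mathrm{FP}_{M+1}=0$.

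### 2.1 Discrimination and Utility

We use the two discretized areas of Chi and Birbil.

**Definition 1** (d-AUROC).
$$\mathrm{AUROC}(\mathbf p;c)=\frac1{N^+N^-}\sum_{i=0}^M(\mathrm{FP}_i-\mathrm{FP}_{i+1})\,\mathrm{TP}_i .$$

**Definition 2** (d-AUNBC).
$$\mathrm{AUNBC}(\mathbf p;c)=\frac1N\sum_{i=0}^M(p_{i+1}-p_i)\Big(\mathrm{TP}_i-\frac{p_i}{1-p_i}\,\mathrm{FP}_i\Big).$$

Two constants per threshold shorten the formulas. For $1\le k\le M$, set
$$\alpha_k=a_0(1-p_k),\qquad \beta_k=(1-a_0)P_k,\qquad\text{where } P_k=\sum_{i=1}^k\frac{(p_{i+1}-p_i)p_i}{1-p_i},$$
and let $\beta_0=0$. Here $\alpha_k$ is the utility lost by missing all positives at the thresholds $p_k,\dots,p_M$. Likewise, $\beta_k$ is the utility lost by flagging all negatives at $p_1,\dots,p_k$. The $\alpha_k$ are positive and nonincreasing, and the $\beta_k$ are nondecreasing.

**Theorem 1** (Chi and Birbil, 2026, Theorem 1). *For $x\in[0,1]$, let*
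$$A_k(x;a_0)=\begin{cases}a_0-\alpha_k(1-x)-\beta_k,&\text{if } x\le1-\beta_k/\alpha_k,\\[2pt] a_0-2\sqrt{\alpha_k\beta_k(1-x)},&\text{otherwise.}\end{cases}$$
*Every risk model $c$ satisfies*
$$a_0p_1-(1-a_0)P_M\ \le\ \mathrm{AUNBC}(\mathbf p;c)\ \le\ \max_{1\le k\le M}A_k\big(\mathrm{AUROC}(\mathbf p;c);a_0\big).$$
*Both bounds are attained for every strictly increasing grid and all class sizes.*

*Proof.* Given in Appendix A. ∎

Solving the upper bound for AUROC turns it into a guarantee of discrimination.

**Corollary 1** (Chi and Birbil, 2026, Corollary 1). *For $y\le a_0$, let*
$$B_k(y;a_0)=\begin{cases}1-(a_0-y-\beta_k)/\alpha_k,&\text{if } y\le a_0-2\beta_k,\\[2pt] 1-(a_0-y)^2/(4\alpha_k\beta_k),&\text{otherwise.}\end{cases}$$
*Every risk model $c$ satisfies*
$$1\ \ge\ \mathrm{AUROC}(\mathbf p;c)\ \ge\ \max\Big\{0,\ \min_{1\le k\le M}B_k\big(\mathrm{AUNBC}(\mathbf p;c);a_0\big)\Big\}.$$
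*The value $1$ is attained, and the lower bound is an equality at every point of the curve $y=\max_kA_k(x;a_0)$, $x\in[0,1]$.*

*Proof.* Given in Appendix A. ∎

### 2.2 Tightness Along the Boundary

We next ask which points of this curve can be reached. Fix a rational prevalence $a_0\in(0,1)$ and a strictly increasing grid, as in the setup of Chi and Birbil. We call the upper bound *tight at $x$* if $(x,\max_kA_k(x;a_0))$ is a limit of pairs (d-AUROC, d-AUNBC) of risk models on datasets with prevalence $a_0$. We allow limits because each sample size gives only finitely many pairs.

**Proposition 1.** *The upper bound is tight at $x\in[0,1]$ if and only if some index $k$ that maximizes $A_k(x;a_0)$ satisfies*
$$\beta_k(1-x)\le\alpha_k. \tag{1}$$
*In particular, it is tight whenever $x\ge1-\alpha_M/\beta_M$, and whenever the maximum is reached on a linear branch.*

*Proof.* Given in Appendix A. ∎

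### 2.3 An Illustrative Example

Take $M=1$, $p_1=\frac12$, $N^+=2$ and $N^-=8$. Then $\alpha_1=\frac1{10}$, $\beta_1=\frac25$ and $A_1(x;a_0)=\frac15-\frac25\sqrt{1-x}$. Condition (1) reads $x\ge\frac34$.

A model with $\mathrm{TP}_1=\mathrm{FP}_1=1$ has d-AUROC $\frac{15}{16}$ and d-AUNBC $\frac1{10}$, and so lies on the curve. In contrast, d-AUROC $0$ forces $\mathrm{TP}_1=0$ and $\mathrm{FP}_1=N^-$. This gives d-AUNBC $-\frac3{10}$, whereas $A_1(0;a_0)=-\frac15$.

Chi and Birbil call their bounds tight without naming a range of AUROC values. The example shows that this cannot mean tightness at every value. Proposition 1 proves tightness at all the values where it holds.

## 3 Conclusion

The bounds between d-AUROC and d-AUNBC follow from one weighted sum of elementary inequalities, with no preliminary reduction to an extremal model. The terms of that sum also identify the reachable part of the boundary.

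Two limitations remain. First, like the original theorem, our results concern d-AUROC, which gives full credit to a positive and a negative sample in the same grid cell. It can therefore exceed the conventional AUROC. Second, where the criterion of Proposition 1 fails, we show that the bound is not tight but do not compute the best replacement.

## Appendix A: Proofs of Main Results

### Proof of Theorem 1

Let $x=\mathrm{AUROC}(\mathbf p;c)$ and $d=1-x$. For $1\le k\le M$, put
$$w_k=\frac{\mathrm{TP}_{k-1}-\mathrm{TP}_k}{N^+},\qquad v_k=\frac{\mathrm{FP}_k}{N^-}.$$
Then $w_k\ge0$, $\sum_kw_k\le1$ and $1\ge v_1\ge\dots\ge v_M\ge0$. Substituting $\mathrm{TP}_i=N^+(1-\sum_{k\le i}w_k)$ in the two definitions and exchanging the order of summation gives
$$d=\sum_{k=1}^Mw_kv_k,\qquad a_0-\mathrm{AUNBC}(\mathbf p;c)=\underbrace{\sum_{k=1}^M\alpha_kw_k}_{U}+\underbrace{\sum_{i=1}^M(\beta_i-\beta_{i-1})v_i}_{V}. \tag{2}$$

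*Lower bound.* We have $U\le\alpha_1$ and $V\le\beta_M$, and $a_0-\alpha_1-\beta_M$ is the stated bound.

*Upper bound.* Let $r_k=a_0-A_k(x;a_0)$ and $r=\min_kr_k$. We must show that $r\le U+V$. For $t\in[0,1]$,
$$Q_k(t):=\alpha_kd+\beta_kt^2-r_kt=\begin{cases}(1-t)(\alpha_kd-\beta_kt),&\text{if }\alpha_kd\ge\beta_k,\\[2pt] \big(\sqrt{\alpha_kd}-t\sqrt{\beta_k}\big)^2,&\text{otherwise,}\end{cases} \tag{3}$$
so $Q_k(t)\ge0$. Keeping only the terms $i\le k$ of $V$ gives $V\ge\beta_kv_k$, which is Markov's inequality. Hence, for every $k$,
$$r\,v_k\ \le\ r_kv_k\ \le\ \alpha_kd+\beta_kv_k^2\ \le\ \alpha_kd+Vv_k. \tag{4}$$
Multiply by $w_k$ and sum over $k$. By (2), the result is
$$r\,d\ \le\ U d+V d .$$
If $d>0$, divide by $d$. If $d=0$, then $r=0\le U+V$.

*Attainment.* Take a strictly increasing grid and distinct $\mathbf x_j$. The model $c(\mathbf x_j)=1-y_j$ has $U=\alpha_1$ and $V=\beta_M$, so it attains the lower bound. The model $c(\mathbf x_j)=y_j$ has $U=V=d=0$, so it attains the upper bound. ∎

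### Proof of Corollary 1

By (2), $0\le d\le1$, and the model $c\equiv1$ has $d=0$.

Regard $r_k$ as a function of $d\ge0$, equal to $2\sqrt{\alpha_k\beta_kd}$ for $d<\beta_k/\alpha_k$ and to $\alpha_kd+\beta_k$ from there on. The two formulas agree at $\beta_k/\alpha_k$, with value $2\beta_k$, so $r_k$ is an increasing bijection of $[0,\infty)$. Its inverse sends $a_0-y$ to $1-B_k(y;a_0)$. Therefore
$$y\le A_k(x;a_0)\iff x\ge B_k(y;a_0),$$
and equality on one side is equivalent to equality on the other.

By Theorem 1, the two areas of any model satisfy the left side for some $k$. This proves the lower bound. If $y=\max_kA_k(x;a_0)$, then $x\le B_k(y;a_0)$ for all $k$, with equality for a maximizing $k$. Hence $x=\min_kB_k(y;a_0)$. ∎

### Proof of Proposition 1

Define $d$, $r_k$, $r$ and $Q_k$ from $x$ as in the proof of Theorem 1. If $d=0$, then (1) holds and the model $c(\mathbf x_j)=y_j$ reaches the curve. Assume that $d>0$.

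*Sufficiency.* We use the extremal configuration of Chi and Birbil. Let $k$ satisfy $r_k=r$ and (1), and put
$$t=\min\Big\{1,\sqrt{\alpha_kd/\beta_k}\Big\},\qquad s=d/t .$$
Condition (1) gives $t\ge d$, so $s,t\in(0,1]$. By (3), $Q_k(t)=0$, which means that $\alpha_ks+\beta_kt=r$.

On a dataset with distinct $\mathbf x_j$, assign risk $p_{k-1}$ to a fraction $s$ of the positives and risk $1$ to the others. Assign risk $p_k$ to a fraction $t$ of the negatives and risk $0$ to the others. Then $w_k=s$ and $v_1=\dots=v_k=t$, and all other $w_i$ and $v_i$ vanish. By (2), the two areas are
$$1-st=x\qquad\text{and}\qquad a_0-\alpha_ks-\beta_kt=a_0-r .$$
The curve is thus reached exactly when $sN^+$ and $tN^-$ are integers. Otherwise, round these two counts down and let $N\to\infty$ with $a_0$ fixed.

*Necessity.* Take a sequence of models whose areas tend to $(x,a_0-r)$, and pass to a subsequence along which all $w_k$ and $v_k$ converge. The limits obey the same sign, sum and order constraints, and they satisfy $\sum_kw_kv_k=d$ and $U+V=r$. So (4) holds for them, and its weighted sum is an equality. Consequently (4) is an equality throughout whenever $w_k>0$.

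Since $\sum_kw_kv_k=d>0$ and $\sum_kw_k\le1$, some $k$ has $w_k>0$ and $v_k\ge d$. For this $k$, equality in (4) gives $r_k=r$ and $Q_k(v_k)=0$. In the first case of (3),
$$\beta_kd\le\beta_k\le\alpha_kd\le\alpha_k. \tag{5}$$
In the second case, $\alpha_kd=\beta_kv_k^2\ge\beta_kd^2$. Either way, (1) holds.

Finally, (5) shows that every linear branch satisfies (1). If $d\le\alpha_M/\beta_M$, then every index satisfies (1), because $\beta_kd\le\beta_Md\le\alpha_M\le\alpha_k$. ∎
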